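# Limits of delay-adaptive predictor feedback without actuator measurement: an obstruction for continuous update laws with projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the actuator state is not measured, the delay-adaptive predictor feedback of Bhan, Krstic and Shi is guaranteed only for a good initial delay estimate. We show that this restriction persists with the exact predictor and with any continuous, time-invariant update law that has fading memory, projects its state onto a compact convex set, and stops updating the delay when the signals vanish. Let the delay interval be $[\underline D,\underline D+\Delta D]$. Suppose that the linearized loop with a frozen estimate has a continuous branch of simple, nonresonant crossover frequencies above $2\pi/\Delta D$ across this interval. Then, for every such law and every gain, some delay in the interval produces a nonzero periodic solution. Conversely, for linear loops with no crossover at or above $2\pi/\Delta D$, an explicit law regulates globally. For a linear plant $(A,B)$ with feedback gain $K$ and a simple, positive dominant eigenvalue, the two conditions meet as $\underline D\to\infty$. Among intervals with $\Delta D\le\underline D/2$, the threshold for global regulation is $(\pi+o(1))/|Ke^{A\underline D}B|$. The impossibility also holds for nonlinear plants with this linearization.

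## 1 Introduction

In this work, we ask how much of the locality in the delay-adaptive design of Bhan, Krstic and Shi [1] can be removed. Their result for a measured actuator state is semi-global. Their result for an unmeasured one, [1, Theorem 4], needs a small initial delay error, but it leaves the update law almost free. One may therefore hope that an accurate predictor and a well-chosen law would close the gap.

We show that, for continuous time-invariant laws with projection, they do not, and we compute how far such laws can go. As an illustration, take $\dot X=X+U(t-D)$ with nominal feedback $-2X$ and $D\in[5,5+\Delta D]$. A frozen estimate handles $\Delta D\le0.0066$. The law constructed here handles $\Delta D\le0.0104$. No law in the class handles any $\Delta D\ge0.0107$, whatever its gain. With a measured actuator state, every interval can be handled [2,3].

### 1.1 Delay-adaptive predictor designs

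Global regulation with a measured actuator state was obtained in [2] for linear plants and in [3] for nonlinear plants under growth conditions. When the actuator state is reconstructed from the delay estimate, the results of [3–5] are local in that estimate, as is their extension to neural operator predictors in [1]. These are sufficient conditions. To our knowledge, locality has not been shown to be necessary for a general class of update laws. Designs that reset the estimate with a batch identifier, such as [6], are discontinuous and lie outside our class.

### 1.2 Delay margins and topological obstructions

The closest impossibility results concern linear time-invariant (LTI) controllers. Middleton and Miller [7] bounded the delay margin that these can achieve for unstable plants. An elementary constraint in that theory is that an LTI loop cannot tolerate a delay interval of length $\Delta D$ if it has a crossover frequency above $2\pi/\Delta D$; see [8]. We show that adaptation with projection does not escape this constraint when a regular branch of such crossovers spans the range of the estimate. Periodic controllers do escape the LTI bounds [9], and so can a search over controllers in the spirit of [10].

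Our proof uses three known ideas. A $T$-periodic solution for delay $D$ is also a solution for delay $D+T$ [11]. Periodic solutions near a crossover can be found by the Lyapunov–Schmidt splitting used for Hopf bifurcation [12]. Topological methods have produced periodic solutions of periodically forced adaptive systems [13]. Here there is no forcing, and the update law is arbitrary within its class. As in [14], the obstruction comes from continuity and the shape of a state space.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal D=[\underline D,\overline D]$ with $0<\underline D<\overline D$, and $\Delta D=\overline D-\underline D$. The history of a signal $Y$ is $Y_t(s)=Y(t+s)$, $s\le0$. For a function $v$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, we set
$$\|v\|=\sup|v|+\operatorname{Lip}(v),\qquad c_j[v]=\frac1{2\pi}\int_0^{2\pi}v(\tau)e^{-ij\tau}d\tau .$$
The positive constants $c$ and $C$ may change from line to line.

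## 2 Technical background

### 2.1 Predictor feedback with an estimated actuator state

The plant is
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R,\tag{1}$$
with an unknown constant $D\in\mathcal D$. The nominal feedback is $\kappa(X)$.

**Assumption 1.** The maps $f$ and $\kappa$ are $C^1$ and vanish at the origin. With $A=f_X(0,0)$, $B=f_U(0,0)$ and $K=\kappa'(0)$, the matrix $A_K=A+BK$ is Hurwitz.

The hypotheses of [1] imply Assumption 1. For $u\in C[0,1]$ and $\theta\in\mathcal D$, define
$$\mathcal Q(X,u,\theta)=\kappa(\hat p(1)),\qquad \hat p(x)=X+\theta\int_0^x f(\hat p(y),u(y))\,dy.\tag{2}$$
This is well defined for small $(X,u)$, and everywhere in the linear case. With the exact predictor, the controller of [1, Section 6] is
$$U(t)=\mathcal Q\big(X(t),\hat u(\cdot,t),\hat D(t)\big),\qquad \hat u(x,t)=U\big(t+\hat D(t)(x-1)\big).\tag{3}$$
For linear $f$ and $\kappa$, it reads
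$$U=KP,\qquad P(t)=e^{A\hat D(t)}X(t)+\int_0^{\hat D(t)}e^{As}BU(t-s)\,ds.\tag{4}$$

### 2.2 Update laws

The law may carry an auxiliary state $\zeta$ in a nonempty compact convex set $Z_0$ of any finite dimension. Put $z=(\hat D,\zeta)$, $Z=\mathcal D\times Z_0$ and $Y=(X,U,z)$. We consider
$$\dot z(t)=\operatorname{Proj}_Z\big\{z(t),\,(\gamma\phi(Y_t),\psi(Y_t))\big\},\qquad\gamma>0.\tag{5}$$
Here $\operatorname{Proj}_Z\{z,\cdot\}$ is the projection onto the tangent cone of $Z$ at $z$. On the factor $\mathcal D$, it is the usual projection of adaptive control.

**Definition 1.** The law (5) is **admissible** if the functionals $\phi$ and $\psi$, defined on bounded continuous histories, have the following properties.

1. They are bounded on uniformly bounded sets of histories. On each such set, they are continuous for uniform convergence on compact time intervals.
2. There is a continuous nondecreasing $\rho$ with $\rho(0)=0$ such that $|\phi(Y_t)|\le\rho\big(\sup_{s\le t}|(X,U)(s)|\big)$.

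A *solution* is a continuous $Y$ on $\mathbb R$, bounded on $(-\infty,0]$ and with $z\in Z$, that satisfies (1), (3) and (5) for $t\ge0$. Equation (5) is understood almost everywhere, with $z$ locally Lipschitz. A law with a given gain **regulates on $\mathcal D$** if $(X,U)\to0$ for every $D\in\mathcal D$ and every solution.

Property 1 is a fading-memory condition [15]. It allows any continuous computation, bounded on bounded sets, on a finite window of data or on the outputs of stable filters. Property 2 corresponds to the first bound in [1, Assumption 5]. Indeed, that bound makes $\phi$ vanish on zero signals. If $\phi$ satisfies Property 1 and depends on $z$ only through its current value, Property 2 then follows by compactness of $Z$.

The class is not identical to the one in [1]. It allows longer memory and needs no differentiability. It excludes explicitly time-varying laws and laws that differentiate the data or are discontinuous, including the sign-based example in [1].

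We use the following standard fact [16, Chapter III]. For continuous $F$ and $z_0\in Z$, the problem $\dot z=\operatorname{Proj}_Z\{z,F(t)\}$, $z(0)=z_0$, has a unique locally Lipschitz solution. Two such solutions satisfy
$$|z_1(t)-z_2(t)|\le|z_1(0)-z_2(0)|+\int_0^t|F_1-F_2|\,ds.\tag{6}$$
On each factor of $Z$, the speed of the solution is at most the norm of the corresponding component of $F$.

## 3 Crossover frequencies of the frozen loop

Linearize the loop and freeze $\hat D\equiv\theta$. The variable $P$ in (4), which is Artstein's reduction [17], satisfies
$$\dot P=A_KP+e^{A\theta}B\,[U(t-D)-U(t-\theta)],\qquad U=KP.\tag{7}$$
For $\omega>0$, $|b|=1$ and $j\in\mathbb Z$, define
$$H_\theta(s)=K(sI-A_K)^{-1}e^{A\theta}B,\qquad \chi_j(\theta,\omega,b)=1+H_\theta(ij\omega)\big(e^{-ij\omega\theta}-b^j\big).\tag{8}$$
The loop (7) has a nonzero solution with $U$ proportional to $e^{ij\omega t}$ exactly when $\chi_j(\theta,\omega,e^{-i\omega D})=0$. Note that $\chi_0=1$ and $\chi_{-j}=\overline{\chi_j}$. Set
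$$w=H_\theta(i\omega)e^{-i\omega\theta},\qquad g(\theta,\omega)=|1+w|^2-|w|^2=1+2\operatorname{Re}w.\tag{9}$$
The equation $\chi_1=0$ has a solution $b$ on the unit circle if and only if $g=0$, and this solution is unique. We then call $\omega$ a *crossover frequency*.

**Definition 2.** A continuous function $\omega^*:\mathcal D\to(0,\infty)$ is a **regular crossover branch** if, for every $\theta\in\mathcal D$,
$$g(\theta,\omega^*)=0,\qquad g_\omega(\theta,\omega^*)\ne0,\qquad \chi_j(\theta,\omega^*,b^*)\ne0\quad\text{for all }j\ge2,$$
where $b^*(\theta)$ solves $\chi_1(\theta,\omega^*(\theta),b)=0$.

We verify these conditions in Sections 6 and 7. Near such a branch, the frequency and the phase of the delay can be tuned to give $\chi_1$ any small value.

**Lemma 1.** Let $\omega^*$ be a regular crossover branch and let $\overline T>\max_{\mathcal D}2\pi/\omega^*$. There are $\sigma_0>0$ and continuous functions $\omega>0$ and $b$ on $\Sigma=\mathcal D\times\{\sigma\in\mathbb C:|\sigma|\le\sigma_0\}$ such that
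$$|b|=1,\qquad \frac{2\pi}{\omega}\le\overline T,\qquad\chi_1=\sigma,\qquad |\chi_j^{-1}-1|\le\frac{C}{1+|j|}\quad(|j|\ne1).\tag{10}$$

**Proof.** On a thin strip around the graph of $\omega^*$, the derivative $g_\omega$ has a fixed sign, $w\neq0$, and $g$ has opposite signs on the two edges. For small $\sigma_0$, the same sign properties hold for $|1+w-\sigma|^2-|w|^2$. This function therefore has a unique zero $\omega(\theta,\sigma)$ in the strip. The zero is continuous, and $\omega(\theta,0)=\omega^*(\theta)$.

The number $b=(1+w-\sigma)/H_\theta(i\omega)$ has modulus one and gives $\chi_1=\sigma$. Since $H_\theta$ is strictly proper, $|\chi_j-1|\le C/(1+|j|)$ on $\Sigma$. Hence only finitely many $\chi_j$ can have modulus below $1/2$. Those with $|j|\ne1$ do not vanish at $\sigma=0$. Decreasing $\sigma_0$ gives (10). ∎

## 4 An obstruction to global regulation

We can now state the main result.

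**Theorem 1.** Let Assumption 1 hold. Suppose that there are a regular crossover branch $\omega^*$ and a number $\overline T$ with
$$\max_{\theta\in\mathcal D}\frac{2\pi}{\omega^*(\theta)}<\overline T\le\Delta D.\tag{11}$$
Then there are $c,M,\nu>0$ and $R^*\in(0,\infty]$, independent of the update law, with the following property. For every admissible law, every $\gamma>0$ and every $R\in(0,R^*)$ with
$$\gamma\rho(MR)\le\nu,\tag{12}$$
there is a $D\in\mathcal D$ for which (1), (3), (5) has a solution of period $T\le\overline T$ satisfying
$$|D-\hat D(0)|\le\overline T,\qquad \max|(X,U)|\le MR,\qquad \max|X|\ge cR,\qquad \frac1T\int_0^T|U|\,dt\ge R.\tag{13}$$
If $f$ and $\kappa$ are linear, then $R^*=\infty$.

For any gain, (12) holds when $R$ is small. Thus, under (11), **no admissible law regulates on $\mathcal D$, whatever its gain.** The predictor here is exact, so the obstruction applies to any guarantee that covers all predictors with error at most $\epsilon$.

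For linear loops, practical regulation is obstructed as well. If the law is normalized, so that $\rho$ is bounded, and $\gamma\sup\rho\le\nu$, then every $R$ is allowed. There is then no ultimate bound that is uniform over $D\in\mathcal D$. For general $\rho$, the allowed amplitudes tend to infinity as $\gamma\to0$.

The mechanism can be described informally. Along the branch, the mean drift of the projected estimate is nonnegative at $\underline D$ and nonpositive at $\overline D$, so it vanishes somewhere. The oscillation at that point determines the delay only modulo its period, and (11) places one such delay in $\mathcal D$. A measured profile $U(t+D(x-1))$ would distinguish $D$ from $D+T$, which is why the argument does not apply to the global results of [2,3].

The theorem concerns regulation for all delays and all initial data, including those of the update law. It does not assert that the periodic solution is attracting, and it does not exclude regulation for almost all of them.

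**Proof.** We seek a solution of the form
$$(X,U,\hat D,\zeta)(t)=(R\xi,Rv,d,\zeta^\circ)(\omega t),\tag{14}$$
with functions on $\mathbb T$ and $c_1[v]=1$. The parameters $\omega$ and $b=e^{-i\alpha}$ are given by Lemma 1 at $\theta=d(0)$ and at an unknown $\sigma$. Only $\alpha$ modulo $2\pi$ is used.

Let $f_R=R^{-1}f(R\,\cdot)$ and $\mathcal Q_R(X,u,\theta)=R^{-1}\mathcal Q(RX,Ru,\theta)$, and put
$$I_\theta v(\tau)=\int_0^\theta e^{As}Bv(\tau-\omega s)\,ds .$$
If $\omega D\equiv\alpha\pmod{2\pi}$, then (1) and (3) are equivalent to
$$\omega\xi'=A\xi+Bv(\cdot-\alpha)+r_f,\qquad v=K(e^{A\theta}\xi+I_\theta v)+r_\kappa,\tag{15}$$
where
$$\begin{aligned}
r_f(\tau)&=f_R\big(\xi(\tau),v(\tau-\alpha)\big)-A\xi(\tau)-Bv(\tau-\alpha),\\
r_\kappa(\tau)&=\mathcal Q_R\big(\xi(\tau),\,v(\tau+\omega d(\tau)(\cdot-1)),\,d(\tau)\big)-K(e^{A\theta}\xi+I_\theta v)(\tau).
\end{aligned}\tag{16}$$
We first solve (15) with $r=(r_f,r_\kappa)$ regarded as given.

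**Lemma 2.** There is a map from $(\theta,\sigma)\in\Sigma$ and Lipschitz $r$ to $(\xi^+,v^+,\sigma^+)$, continuous in the supremum norms, such that
$$c_1[v^+]=1,\qquad\|(\xi^+,v^+)\|\le C_0(1+\|r\|),\qquad|\sigma^+|\le C_0\|r\|$$
for a constant $C_0$. If $\sigma^+=\sigma$, then $(\xi^+,v^+)$ solves (15).

*Proof of Lemma 2.* Define
$$\mathcal Rq(\tau)=\int_0^\infty e^{A_Ks}q(\tau-\omega s)\,ds,\qquad \mathcal Gq=\sum_{|j|\ne1}\chi_j^{-1}c_j[q]e^{ij\tau}.$$
The function $\mathcal Rq$ is the periodic solution of $\omega P'=A_KP+q$. By (10), $\mathcal G$ is the identity plus convolution with a real $L^2$ kernel. By dominated convergence of its Fourier coefficients, this kernel depends continuously in $L^2$ on $(\theta,\sigma)$. Both operators are therefore uniformly bounded for $\|\cdot\|$, and jointly continuous in $(\theta,\sigma,q)$ for the supremum norm. Set
$$\begin{aligned}
q&=r_\kappa+K\mathcal R(e^{A\theta}r_f+Br_\kappa),\qquad \sigma^+=c_1[q],\qquad v^+=2\cos\tau+\mathcal Gq,\\
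P&=\mathcal R\big(e^{A\theta}B[v^+(\cdot-\alpha)-v^+(\cdot-\omega\theta)]+e^{A\theta}r_f+Br_\kappa\big),\\
\xi^+&=e^{-A\theta}(P-I_\theta v^+).
\end{aligned}$$
The bounds and the continuity follow. By (8),
$$c_j[KP+r_\kappa]=(1-\chi_j)c_j[v^+]+c_j[q].$$
We have $\chi_jc_j[v^+]=c_j[q]$ for $|j|\ne1$ by construction, and for $|j|=1$ when $\sigma^+=\sigma$. In that case $v^+=KP+r_\kappa$, which is the second equation in (15). It follows that
$$\omega P'=AP+Bv^++e^{A\theta}B[v^+(\cdot-\alpha)-v^+(\cdot-\omega\theta)]+e^{A\theta}r_f .$$
Subtracting $\omega(I_\theta v^+)'=AI_\theta v^++Bv^+-e^{A\theta}Bv^+(\cdot-\omega\theta)$ gives the first equation. ∎

Fix $M=2C_0$. The remainders are controlled by the next lemma, proved in Appendix A.

**Lemma 3.** If $\|(\xi,v)\|\le M$, $|\sigma|\le\sigma_0$, and $d:\mathbb T\to\mathcal D$ has $\operatorname{Lip}(d)\le\mu\le1$, then $\|r\|\le C\mu+\delta(R)$. Here $C$ and $\delta$ do not depend on $(\xi,v,d,\sigma,\mu)$, and $\delta(R)\to0$ as $R\to0$. In the linear case, $\delta\equiv0$.

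The existence of a crossover implies $B\ne0$. Choose $\mu$ and $R^*$ so that Lemma 3 gives
$$\|r\|\le\min\{1,\ \sigma_0/C_0,\ |B|/2\}\qquad\text{for }R<R^*.\tag{17}$$
Let $\omega_{\min}=\min_\Sigma\omega$ and $\nu=\mu\omega_{\min}/2$. None of these choices involves the update law.

Now fix a law, a gain, and $R<R^*$ satisfying (12). Let $\Lambda=2\sup|\psi|/\omega_{\min}$, with the supremum over histories satisfying $|(X,U)|\le MR$. Let $\mathcal C$ be the set of all $(\xi,v,d,\zeta^\circ,\sigma)$ such that
$$\|(\xi,v)\|\le M,\quad (d,\zeta^\circ):\mathbb T\to Z,\quad\operatorname{Lip}(d)\le\mu,\quad\operatorname{Lip}(\zeta^\circ)\le\Lambda,\quad|\sigma|\le\sigma_0.$$
This set is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact in the supremum norm.

We define a map from $\mathcal C$ to itself. Given a point of $\mathcal C$, compute $r$ by (16) and then $(\xi^+,v^+,\sigma^+)$ by Lemma 2. By (17), $\|(\xi^+,v^+)\|\le M$ and $|\sigma^+|\le\sigma_0$.

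For the remaining components, let $Y$ be the signal (14). On $[0,2\pi]$, solve
$$\bar z'=\operatorname{Proj}_Z\{\bar z,F(\tau)\},\qquad\bar z(0)=(d,\zeta^\circ)(0),\qquad F(\tau)=\omega^{-1}(\gamma\phi,\psi)(Y_{\tau/\omega}).$$
By (12) and the choice of $\Lambda$, the two components of $\bar z$ have Lipschitz constants at most $\mu/2$ and $\Lambda/2$. With $\Pi_Z$ the nearest-point map onto $Z$, set
$$(d^+,\zeta^{\circ+})(\tau)=\Pi_Z\Big(\bar z(\tau)+\big(1-\tfrac{\tau}{2\pi}\big)\big(\bar z(2\pi)-\bar z(0)\big)\Big).\tag{18}$$
This function equals $\bar z(2\pi)$ at both endpoints, so it is defined on $\mathbb T$. The map $\Pi_Z$ acts on each factor separately and is nonexpansive. Hence the components of (18) have Lipschitz constants at most $\mu$ and $\Lambda$.

By Property 1, $F(\tau)$ is jointly continuous in $\tau$ and the point of $\mathcal C$. Together with (6) and Lemma 2, this shows that our map is continuous. Schauder's theorem gives a fixed point.

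At the fixed point, (18) at $\tau=0$ gives $\bar z(0)=\bar z(2\pi)$. The correction in (18) then vanishes, so $(d,\zeta^\circ)=\bar z$ and (5) holds. Since $\sigma^+=\sigma$, (15) holds too. Thus (14) is a solution of period $T=2\pi/\omega\le\overline T$ for every positive $D\in\alpha/\omega+T\mathbb Z$. Choose a subinterval of $\mathcal D$ of length $\overline T$ that contains $\hat D(0)$. It contains one of these delays.

Finally, $c_1[v]=1$ gives the lower bound on $U$ in (13). By (15) and (17),
$$|(i\omega I-A)c_1[\xi]|=|Bb+c_1[r_f]|\ge|B|/2,$$
which gives the lower bound on $X$. ∎

## 5 Regulation in the absence of high crossover frequencies

Theorem 1 uses crossovers above $2\pi/\Delta D$. For linear loops, we now show that regulation is possible when there are none at or above this frequency. Measure the fit of a candidate delay $\theta$ by
$$e_t(\theta)=\max_{s\in[t-3\overline D,\,t]}\Big|X(t)-X(s)-\int_s^t\big(AX(y)+BU(y-\theta)\big)dy\Big|.\tag{19}$$
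The update law compares the best fit below the current estimate with the best fit above it:
$$\phi(Y_t)=\operatorname{sat}\Big(\min_{\theta\in[\underline D,\hat D(t)]}e_t(\theta)-\min_{\theta\in[\hat D(t),\overline D]}e_t(\theta)\Big).\tag{20}$$
Here $\operatorname{sat}$ truncates to $[-1,1]$. There is no auxiliary state.

The function $e_t(\theta)$ is Lipschitz in the data on $[t-4\overline D,t]$. It is also Lipschitz in $\theta$, with constant $2|B|\max_{[t-4\overline D,t]}|U|$. Hence (20) is admissible and locally Lipschitz. Picard iteration, (6) and the growth bound (B.1) below give a unique global solution from each initial history that satisfies (4) at $t=0$.

**Theorem 2.** Let $f$ and $\kappa$ be linear, let Assumption 1 hold, and suppose that
$$g(\theta,\omega)\ne0\qquad\text{for all }\theta\in\mathcal D,\ \omega\ge2\pi/\Delta D.\tag{21}$$
Then (20) regulates on $\mathcal D$ for every $\gamma>0$. Moreover, $|D-\hat D(t)|$ is nonincreasing for $t\ge3\overline D$.

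No excitation is assumed, and $\hat D$ need not converge to $D$. The estimate can stall only if the input is nearly periodic with period at most $\Delta D$. Condition (21) prevents the loop from sustaining such an input.

**Proof.** If $B=0$, then $A$ is Hurwitz and $\phi=0$ for $t\ge3\overline D$, so the claim is immediate. Let $B\neq0$. For $t\ge3\overline D$, the plant equation gives
$$e_t(\theta)=|B|\max_{s\in[t-3\overline D,\,t]}\Big|\int_s^t\big(U(y-D)-U(y-\theta)\big)dy\Big|.\tag{22}$$
We use the following criterion, proved in Appendix B.

**Lemma 4.** Let $B\ne0$ and let $A_K$ be Hurwitz. Let $(X,U)$ solve the linear loop (1), (4) with a Lipschitz estimate $\hat D(t)\in\mathcal D$ that tends to $\theta_\infty$. Suppose that $e_{t_k}(\theta_k)\to0$ for some $t_k\in[k\overline D,(k+1)\overline D]$ and $\theta_k\in\mathcal D$, $k\ge3$. Then $(X,U)\to0$ in each of the following cases:

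- (a) $\theta_k\to\theta_\infty$;
- (b) $\inf_k|\theta_k-D|>0$ and (21) holds.

By (22), $e_t(D)=0$. If $\hat D\le D$, the second minimum in (20) vanishes and $\phi\ge0$. If $\hat D\ge D$, the first vanishes and $\phi\le0$. From time $3\overline D$ on, the estimate therefore moves monotonically toward $D$, and the projection is inactive. Thus $\hat D\to\theta_\infty$ and
$$\gamma\int_{3\overline D}^\infty|\phi|\,dt\le\Delta D .$$

If $\theta_\infty=D$, apply Lemma 4(a) with $\theta_k=D$. Otherwise, let $t_k$ minimize $|\phi|$ on $[k\overline D,(k+1)\overline D]$, so that $\phi(Y_{t_k})\to0$. Let $\theta_k$ attain the minimum in (20) on the side of $\hat D(t_k)$ that does not contain $D$. Then $e_{t_k}(\theta_k)\to0$ and $|\theta_k-D|\ge|\theta_\infty-D|$, so Lemma 4(b) applies. ∎

**Remark 1.** The convexity of $Z$ matters in Theorem 1. The classical search idea [10] shows this. For a linear loop, take a state $\zeta$ on a circle and set
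$$\hat D=\tfrac12(\underline D+\overline D)+\tfrac12\Delta D\sin\zeta,\qquad\dot\zeta=\gamma\min\{1,e_t(\hat D)\}.$$
Lift $\zeta$ to $\mathbb R$, and let $\zeta^*\ge\zeta(3\overline D)$ be a value at which $\hat D=D$. By (22), $0\le\dot\zeta\le a(t)|\zeta-\zeta^*|$ for $t\ge3\overline D$, with $a$ locally bounded. Hence $\zeta$ cannot cross $\zeta^*$. It follows that $\hat D$ converges and $\min\{1,e_t(\hat D)\}$ is integrable. Lemma 4(a), with $\theta_k=\hat D(t_k)$, gives regulation on every interval $\mathcal D$.

## 6 The threshold for long delays

We next show that Theorems 1 and 2 match asymptotically.

**Theorem 3.** Let Assumption 1 hold. Suppose that $A$ has a simple eigenvalue $p>0$ and that its other eigenvalues have real part less than $p$. Put $h_0=|Ke^{A\underline D}B|$. Then $h_0e^{-p\underline D}$ has a positive limit as $\underline D\to\infty$. For every $\eta\in(0,1)$ and all sufficiently large $\underline D$, the following hold.

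1. If $(1+\eta)\pi/h_0\le\Delta D\le(1-\eta)\underline D$, then Theorem 1 applies with $\overline T=\min\{\Delta D,2\pi/h_0\}$. In particular, no admissible law regulates on $\mathcal D$ for any gain.
2. If $\Delta D\le(1-\eta)\pi/h_0$ and $f,\kappa$ are linear, then (20) regulates on $\mathcal D$ for every gain.

Part 1 also limits local results. For every admissible law, regulation fails for some arbitrarily small plant and input data, with an initial delay error of at most $2\pi/h_0$. The upper restriction on $\Delta D$ is used to exclude resonances and to obtain this bound on the error. In Section 7.1 we prove impossibility without it for a scalar plant.

**Proof.** Let $v_r$ and $v_l$ be right and left eigenvectors for $p$, with $v_l^\top v_r=1$. If $Kv_r=0$ or $v_l^\top B=0$, then $p$ is an eigenvalue of $A_K$, which is impossible. Hence
$$h(\theta):=Ke^{A\theta}B=(Kv_r)(v_l^\top B)e^{p\theta}(1+o(1)),$$
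and $|e^{A\theta}|\le C|h(\theta)|$ for large $\theta$. Expanding the resolvent gives
$$H_\theta(s)=\frac{h(\theta)}s\Big(1+\sum_{l\ge1}a_l(\theta)s^{-l}\Big),\qquad a_l\in\mathbb R,\quad|a_l|\le C^l.$$
Write $w=|w|e^{-i\Theta}$, so that $g=1+2|w|\cos\Theta$. Uniformly for large $\theta$ and $\omega$,
$$\begin{aligned}
|w|&=\frac{|h(\theta)|}{\omega}\big(1+O(\omega^{-2})\big),&\partial_\omega\log|w|&=O(\omega^{-1}),\\
\Theta&=\omega\theta\pm\tfrac\pi2+O(\omega^{-1}),&\Theta_\omega&=\theta+O(\omega^{-2}).
\end{aligned}\tag{23}$$
Below, $o(1)$ refers to $\underline D\to\infty$, uniformly over the stated intervals and $\theta\in\mathcal D$.

*Part 2.* Here $\Delta D\to0$, so $|h(\theta)|=(1+o(1))h_0$ on $\mathcal D$. For $\omega\ge2\pi/\Delta D$, (23) gives $2|w|\le(1+o(1))(1-\eta)<1$. Thus $g>0$, and Theorem 2 applies.

*Part 1.* Let $m$ be an integer nearest to $h_0\underline D/(\pi(1+\eta/2))$. For each $\theta\in\mathcal D$, consider the frequency interval on which $2\pi m\le\Theta\le2\pi m+\pi$. On it,
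$$\omega=(1+o(1))\frac{2h_0}{1+\eta/2}\,\frac{\underline D}{\theta},\qquad 2|w|\ge1+\frac\eta4.\tag{24}$$
Hence $g$ is positive at the left endpoint and negative at the right one. At any zero in between,
$$g_\omega=-\partial_\omega\log|w|-\sqrt{4|w|^2-1}\;\Theta_\omega<0.$$
There is therefore exactly one zero $\omega^*(\theta)$. It is simple and depends continuously on $\theta$. By (24),
$$\max_{\mathcal D}\frac{2\pi}{\omega^*}\le(1+o(1))\Big(1+\frac\eta2\Big)\frac\pi{h_0}\Big(1+\frac{\Delta D}{\underline D}\Big).$$
The right side is at most $\big(\frac{1+\eta/2}{1+\eta}+o(1)\big)\Delta D$. It is also at most $(2-\eta^2/2+o(1))\pi/h_0$. This proves (11).

It remains to exclude resonances. At $\omega=\omega^*(\theta)$, write $b^*=e^{-i\omega\theta\pm2i\beta}$ with $\beta\in(0,\pi/2]$. The equation $\chi_1=0$ gives $2|w|\sin\beta=1$. Applying (23) at $\omega$ and $j\omega$, we obtain, uniformly in $j\ge2$,
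$$|\chi_j-1|=\big(1+O(\omega^{-2})\big)\frac{|\sin j\beta|}{j\sin\beta}.$$
Subadditivity of $|\sin|$ gives $|\sin2l\beta|\le l\sin2\beta$ and $|\sin(2l+1)\beta|\le l\sin2\beta+\sin\beta$. Consequently,
$$\frac{|\sin j\beta|}{j\sin\beta}\le\frac{1+2\cos\beta}3\le1-\frac{\sin^2\beta}3\qquad(j\ge2).$$
Finally,
$$\omega\sin\beta=\frac{\omega}{2|w|}\ge c\,\frac{h_0^2}{|h(\theta)|}\ge c\,e^{p(2\underline D-\overline D)}\ge c\,e^{p\eta\underline D}\to\infty .$$
Thus $|\chi_j-1|<1$ for all $j\ge2$, and the branch is regular. ∎

## 7 Examples

### 7.1 A scalar unstable plant

**Proposition 1.** Let $\dot X=pX+U(t-D)$ and $\kappa(X)=-kX$, with $k>p>0$. Put $\lambda=k-p$.

1. If $\Delta D\le2e^{-p\overline D}/k$, the loop with $\hat D$ frozen at the midpoint of $\mathcal D$ is exponentially stable for all $D\in\mathcal D$.
2. If $\Delta D\le\pi e^{-p\overline D}/k$, then (20) regulates on $\mathcal D$.
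3. Suppose that $p$ and $k$ are algebraic numbers, for example rational, and
$$\frac{2\pi}{\Delta D}+\frac{9\pi}{2\underline D}\le\sqrt{4k^2e^{2p\underline D}-\lambda^2}.\tag{25}$$
Then Theorem 1 applies with $\overline T=\Delta D$.

The proof is in Appendix C. Part 1 is the standard small-gain estimate, included for comparison. Part 3 has no upper restriction on $\Delta D$. For these plants, the best admissible law improves on a frozen estimate by a factor of at most $\pi/2+o(1)$ as $\underline D\to\infty$. Taking $p=1$, $k=2$ and $\underline D=5$ gives the numbers in Section 1.

### 7.2 The harmonic oscillator

Exponential instability is not needed. Consider $\dot X_1=X_2$, $\dot X_2=-X_1+U(t-D)$ with $\kappa(X)=-kX_2$, and fix $\mathcal D$. Then
$$H_\theta(s)=-\frac{k(s\cos\theta-\sin\theta)}{s^2+ks+1}.$$
Put $\omega=1+ky/2$. As a function of $(\theta,y,k)$, $g$ extends smoothly to $k=0$, where it equals $1-2/(1+y^2)$. Its simple zero at $y=1$ gives a crossover branch $\omega^*>1$ for small $k>0$.

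For each $\omega_1>1$, we have $\sup_{\omega\ge\omega_1}|H_\theta(i\omega)|=O(k)$. This excludes resonances, and it gives (21) when $\Delta D<2\pi$. Hence, for all sufficiently small $k>0$, an admissible law that regulates on $\mathcal D$ exists if and only if $\Delta D<2\pi$. The same number bounds the LTI delay margin of this plant [7].

### 7.3 The chemostat

Consider the chemostat and feedback simulated in [1, Section 7], taken from [18]. The inlet concentration is $16/3$, which [1] rounds to $5.33$. The feedback is $C^1$, and linearization at the setpoint gives
$$A=\begin{pmatrix}0&-\frac9{14}\\-1&-\frac9{35}\end{pmatrix},\qquad B=\begin{pmatrix}-3\\ \frac{10}3\end{pmatrix},\qquad K=\begin{pmatrix}\frac3{10}&-\frac{27}{140}\end{pmatrix}.$$
The matrix $A_K$ has the double eigenvalue $-0.9$. The eigenvalues of $A$ are $p\approx0.683$ and approximately $-0.941$, and $h_0e^{-p\underline D}$ tends to approximately $1.544$. By Theorem 3, for sufficiently large $\underline D$, no admissible law regulates this model when
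$$2.1\,e^{-p\underline D}\le\Delta D\le\underline D/2 .$$
The periodic solutions can be taken arbitrarily close to the setpoint, so they respect the positivity of the concentrations and the dilution rate.

## 8 Conclusion

Without actuator measurement, a regular branch of crossovers above $2\pi/\Delta D$ prevents global regulation by any admissible update law, even with an exact predictor. For linear plants with a simple, positive dominant eigenvalue and long delays, the resulting bound $\pi/|Ke^{A\underline D}B|$ is asymptotically attained. Where the obstruction applies, a global version of [1, Theorem 4] must change the controller or leave the admissible class, for instance through resets, time variation or a state on a circle. An exact criterion for arbitrary plants and intervals, including resonant branches, remains open.

## References

[1] L. Bhan, M. Krstic, Y. Shi, Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors, arXiv:2509.26443 (2025).

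[2] M. Krstic, D. Bresch-Pietri, Delay-adaptive full-state predictor feedback for systems with unknown long actuator delay, American Control Conference (2009).

[3] D. Bresch-Pietri, M. Krstic, Delay-adaptive control for nonlinear systems, IEEE Trans. Automat. Control 59 (2014).

[4] D. Bresch-Pietri, M. Krstic, Delay-adaptive predictor feedback for systems with unknown long actuator delay, IEEE Trans. Automat. Control 55 (2010).

[5] D. Bresch-Pietri, J. Chauvin, N. Petit, Adaptive control scheme for uncertain time-delay systems, Automatica 48 (2012).

[6] Z. Zhao, J. Wang, W. Lan, Data-driven safe output regulation of strict-feedback linear systems with input delay, arXiv:2601.14089 (2026).

[7] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Automat. Control 52 (2007).

[8] A. Ringh, J. Karlsson, A. Lindquist, An analytic interpolation approach to stability margins with emphasis on time delay, arXiv:1912.08734 (2019).

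[9] D. E. Miller, D. E. Davison, Stabilization in the presence of an uncertain arbitrarily large delay, IEEE Trans. Automat. Control 50 (2005).

[10] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, Systems Control Lett. 6 (1985).

[11] S. Yanchuk, P. Perlikowski, Delay and periodicity, Phys. Rev. E 79 (2009).

[12] J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

[13] J.-B. Pomet, J.-M. Coron, L. Praly, On periodic solutions of adaptive systems in the presence of periodic forcing terms, Math. Control Signals Systems 3 (1990).

[14] S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, Systems Control Lett. 39 (2000).

[15] S. Boyd, L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985).

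[16] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[17] Z. Artstein, Linear systems with delayed controls: a reduction, IEEE Trans. Automat. Control 27 (1982).

[18] I. Karafyllis, E. Loko, M. Krstic, A. Chaillet, Global stabilization of chemostats with nonzero mortality and substrate dynamics, arXiv:2502.09310 (2025).

[19] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

## Appendix A. Proof of Lemma 3

As $R\to0$, the maps $f_R$ and $\kappa_R=R^{-1}\kappa(R\,\cdot)$ converge to their linearizations in $C^1$ on bounded sets. Hence $\|r_f\|\to0$ uniformly.

The operator $\mathcal Q_R$ is (2) with $f_R,\kappa_R$ in place of $f,\kappa$. Let $\mathcal Q_0$ be the operator for the linearizations. The variation $\pi$ of $\hat p$ in a direction $(\delta X,\delta u,\delta\theta)$ solves
$$\pi'=\theta\,\partial_Xf_R\,\pi+\theta\,\partial_Uf_R\,\delta u+f_R\,\delta\theta,\qquad\pi(0)=\delta X,$$
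with coefficients evaluated at $(\hat p,u)$. Apply Gronwall's inequality to (2) and to this equation. It shows that $\mathcal Q_R-\mathcal Q_0$ is defined for small $R$ and tends to zero with its first derivatives, uniformly on each bounded subset of $\mathbb R^n\times C[0,1]\times\mathcal D$.

The curve
$$\tau\mapsto\big(\xi(\tau),\,v(\tau+\omega d(\tau)(\cdot-1)),\,d(\tau)\big)$$
in this space is bounded and Lipschitz, with uniform constants. Replacing $\mathcal Q_R$ by $\mathcal Q_0$ in (16) therefore changes $r_\kappa$ by a term whose norm $\|\cdot\|$ tends to zero uniformly. What remains is
$$K\big(e^{Ad(\tau)}-e^{A\theta}\big)\xi(\tau)+K\int_\theta^{d(\tau)}e^{As}Bv(\tau-\omega s)\,ds .$$
Since $|d-\theta|\le2\pi\mu$ and $|d'|\le\mu$ almost everywhere, this function and its derivative are bounded by $C\mu$. In the linear case, $r_f=0$ and $\mathcal Q_R=\mathcal Q_0$. ∎

## Appendix B. Proof of Lemma 4

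*Reduction to an observable pair.* By (22), the hypothesis on $e_{t_k}$ concerns only $U$. The unobservable subspace of $(K,A)$ is $A$-invariant and lies in $\ker K$. The loop therefore descends to the observable quotient, with the same $H_\theta$ and a Hurwitz closed-loop matrix. If $U$ and the quotient state tend to zero, then $KX\to0$, and
$$\dot X=A_KX+B\big(U(t-D)-KX\big)$$
gives $X\to0$. So we assume that $(K,A)$ is observable.

*A limiting solution.* Let $N(t)=\max_{[t-\overline D,t]}|(X,U)|$. Equations (1) and (4) give $N(t+s)\le CN(t)+C\int_t^{t+s}N$, and hence
$$N(t+s)\le Ce^{Cs}N(t)\qquad(t,s\ge0).\tag{B.1}$$
Since $\hat D$ is Lipschitz, they also give $|\dot X|+|\dot U|\le CN$ for almost all $t>0$.

It suffices to find $L\ge5\overline D$ with
$$\limsup_{t\to\infty}\big[N(t+L)-\tfrac12N(t)\big]\le0,$$
because iteration then gives $N\to0$. Suppose that this fails for a given $L$. There are then $s_j\to\infty$ and $c>0$ with $N(s_j+L)\ge N(s_j)/2+c$. By (B.1), $N(s_j)$ is bounded away from zero.

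By the Arzelà–Ascoli theorem, a subsequence of $(X,U)(s_j+\cdot)/N(s_j)$ converges locally uniformly on $[0,\infty)$. Call the limit $(\bar X,\bar U)$, and define $\bar P$ and $\bar N$ from it as before, with $\hat D\equiv\theta_\infty$. The limit is bounded by $Ce^{Ct}$, solves the frozen loop for $t\ge\overline D$, and satisfies
$$\bar N(L)\ge\tfrac12.\tag{B.2}$$
Every sufficiently late interval of length $2\overline D$ contains some $t_k$. The errors $e_{t_k}(\theta_k)$ at the times chosen below still tend to zero after division by $N(s_j)$.

*Case (a).* Fix $a\ge\overline D$, and choose $k$ with $t_k-s_j\in[a+\overline D,a+3\overline D]$. The window in (22) covers $s_j+[a,a+\overline D]$. In the limit, the integral of $\bar U(t-D)-\bar U(t-\theta_\infty)$ vanishes on every subinterval of $[a,a+\overline D]$. Thus this difference vanishes for all $t\ge\overline D$, and (7) becomes $\dot{\bar P}=A_K\bar P$.

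By (4), $\bar N(L)\le Ce^{-cL}$, with constants independent of $L$ and of the sequence. For large $L$, this contradicts (B.2).

*Case (b).* Choose $k$ with $t_k-s_j\in[4\overline D,6\overline D]$. Along a subsequence, $t_k-s_j\to t^*$ and $\theta_k\to\theta'$. Put $T=|\theta'-D|$, so that $0<T\le\Delta D<\overline D$. By (22),
$$\bar U(t-D)=\bar U(t-\theta')\qquad\text{on }[t^*-3\overline D,t^*].$$
Hence $\bar U$ is $T$-periodic on $J=[t^*-3\overline D,t^*-\overline D]$.

Let $J'=[t^*-2\overline D,t^*-\overline D]$. On the nondegenerate interval where $t$ and $t+T$ both lie in $J'$, the difference $Q(t)=\bar P(t+T)-\bar P(t)$ satisfies $KQ=0$ and $\dot Q=AQ$. Observability gives $Q=0$. Thus $\bar P|_{J'}$ and $\bar U|_J$ extend to a $T$-periodic solution of (7) on $\mathbb R$.

The $l$th Fourier coefficient of the extended $\bar U$ is annihilated by $\chi_l(\theta_\infty,2\pi/T,e^{-2\pi iD/T})$. This factor equals one for $l=0$. For $l\ne0$, it is nonzero by (21), since $2\pi|l|/T\ge2\pi/\Delta D$. Therefore $\bar U=0$ on $J$.

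Since $A_K$ is Hurwitz, the periodic extension of $\bar P$ vanishes too. By (4), $\bar X=0$ on $J'$. Hence $\bar N(t^*-\overline D)=0$, and (B.1) applied to the limit gives $\bar N(L)=0$. This contradicts (B.2). ∎

## Appendix C. Proof of Proposition 1

Here $H_\theta(s)=-E/(s+\lambda)$, where $E=ke^{p\theta}$.

*Part 1.* For $\operatorname{Re}s\ge0$ and $\theta$ the midpoint of $\mathcal D$,
$$|H_\theta(s)(e^{-s\theta}-e^{-sD})|\le E\,|D-\theta|\,\frac{|s|}{|s+\lambda|}<1.$$
The retarded equation (7) therefore has no characteristic root in the closed right half-plane and is exponentially stable [12].

*Part 2.* For $\omega\ge2\pi/\Delta D\ge2ke^{p\overline D}$, we have $|H_\theta(i\omega)|<1/2$. Hence (21) holds.

*Part 3.* With $\Theta=\omega\theta+\arctan(\omega/\lambda)$,
$$g=1-\frac{2E\cos\Theta}{\sqrt{\omega^2+\lambda^2}}.$$
Let $m=\lceil\overline D/\Delta D+1/4\rceil$, so that $m<\underline D/\Delta D+9/4$. At $\Theta=2\pi m$, we have $\omega<2\pi m/\underline D$, and (25) gives $g<0$. At $\Theta=2\pi m+\pi/2$, we have $g=1$. Between these points, $g_\omega>0$. This gives a continuous branch of simple zeros. On it, $\omega\theta>2\pi m-\pi/2$, so
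$$\frac{2\pi}\omega<\frac{\theta}{m-1/4}\le\Delta D .$$

Suppose that $\chi_1=\chi_j=0$ at a point of the branch, for some $j\ge2$. With $a=e^{-i\omega\theta}$,
$$E(a-b)=\lambda+i\omega,\qquad E(a^j-b^j)=\lambda+ij\omega.\tag{C.1}$$
Dividing each equation by its conjugate and using $|a|=|b|=1$ gives
$$ab=-\frac{\lambda+i\omega}{\lambda-i\omega},\qquad(ab)^j=-\frac{\lambda+ij\omega}{\lambda-ij\omega}.$$
Hence $i\omega$ is a root of
$$(-1)^j(\lambda+s)^j(\lambda-js)+(\lambda-s)^j(\lambda+js).$$
This polynomial has algebraic coefficients and is nonzero at $s=\lambda$. So $\omega$ and $ab$ are algebraic.

By (C.1), $\sum_{l=0}^{j-1}a^{j-1-l}b^l=(\lambda+ij\omega)/(\lambda+i\omega)$. Substitute $b=(ab)/a$ and multiply by $a^{j-1}$. The result is a monic equation for $a$ of degree $2j-2$ with algebraic coefficients. Thus $a$, $b$, $E$ and $e^{p\theta}=E/k$ are algebraic.

The Gelfond–Schneider theorem [19] states that if $\ell\ne0$, $e^\ell$ is algebraic, and $q$ is algebraic and not rational, then $e^{q\ell}$ is transcendental. With $\ell=p\theta$ and $q=-i\omega/p$, it shows that $a$ is transcendental, a contradiction. The branch is therefore regular, and Theorem 1 applies. ∎
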